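\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\overline{0}}

\title{Label Correcting without a Path Length Bound for Multiobjective
Temporal Shortest Paths with Bi-Isotonic Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the single-source multiobjective temporal shortest path problem, one has to
compute the nondominated images of the temporal paths from a start node to every
node, or report an improving cycle. Marica, Thielen, and Wittmann gave a label
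correcting algorithm for isotonic objectives that needs a bound on the path
length. They removed this bound for rational additive objectives and under
conditions that leave only finitely many images.

We remove the bound for all \emph{bi-isotonic} objectives, whose operator
preserves the order in both arguments. For any number of such objectives, the
algorithm stops with all nondominated images whenever there is no improving
cycle. Commutativity, monotonicity, and finiteness of the value sets are not
required. If, in addition, a cycle that improves a value $\kappa+1$ times in a
row always improves it forever, then $(\kappa+3)^m$ iterations suffice on $m$
arcs, and $\kappa^m-1$ can be necessary. Neither hypothesis can be dropped. With
isotonicity alone, there can be infinitely many nondominated images and no
improving cycle, even for $\kappa=4$. Without a bound $\kappa$, the problem is
algorithmically unsolvable for a fixed computable bi-isotonic objective.
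\end{abstract}

\section{Introduction}

Label correcting methods for shortest paths rest on a dichotomy. Either some
cycle can be repeated to improve a path forever, or the labels stop changing.
For additive costs, the reason is simple: a cycle that is not improving can be
deleted from a path at no loss.

This reason fails for more general objectives. A cycle may help for a while and
then stop helping, and its effect may depend on the path traversed before it.
With several objectives, it may also help in one and harm another. Marica,
Thielen, and Wittmann~\cite{MTW} study these effects for the \emph{single-source
multiobjective temporal shortest path problem} (SSMTSPP). For isotonic
objectives, they prove that a label correcting algorithm finds all images that
are nondominated among the paths with at most $K$ arcs, where $K$ is part of the
input~\cite[Theorem~18]{MTW}. They dispense with $K$ if no zero-duration cycle is
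reachable, if positive waiting times are enforced, if the number of images is
bounded, or if all objectives other than the arrival time are rational and
additive~\cite[Section~5]{MTW}. Only the last case allows infinitely many images.
They leave open whether a predefined number of iterations can suffice in general,
and they ask how hard it is to detect improving cycles.

In this paper, we establish the dichotomy for all \emph{bi-isotonic} objectives.
Isotonicity says that the order of two values survives appending the same arc.
Bi-isotonicity asks the same for prepending. Every commutative isotonic objective
is bi-isotonic, and so are many noncommutative ones. For instances with any
number of bi-isotonic objectives, we prove the following.
\begin{enumerate}
\item If there is no improving cycle, the algorithm of~\cite{MTW}, run without a
length bound, stops and returns all nondominated images
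(Theorem~\ref{thm:main}).
\item Suppose that the objectives have \emph{threshold} $\kappa$, meaning that a
cycle that improves a value $\kappa+1$ times in a row improves it forever. Then
$(\kappa+3)^m$ iterations solve the SSMTSPP on $m$ arcs, whatever the number of
objectives (Theorem~\ref{thm:bound}). Some instances with three objectives
require $\kappa^m-1$ iterations (Proposition~\ref{prop:lower}). The bound drops
to $(\kappa+2)nm$ on $n$ nodes for commutative objectives, and to $m$ for
$\kappa=0$, which includes the additive case (Proposition~\ref{prop:special}).
\item For a fixed finite family of computable bi-isotonic objectives, the SSMTSPP
has an algorithm if and only if one can decide whether a single given loop
improves a given value forever (Corollary~\ref{cor:decidable}).
\end{enumerate}
In Theorems~\ref{thm:main} and~\ref{thm:bound}, objectives that are isotonic and
monotone may be added freely. All bounds count iterations. The label sets
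themselves can be exponentially large, as they already are for additive costs.

Two examples in Section~\ref{sec:problem} show that the hypotheses cannot be
dropped. The dichotomy is false for objectives that are merely isotonic, so the
first question of~\cite{MTW} has a negative answer in full generality. As for the
second, the existence of an improving cycle is undecidable even for a fixed
commutative isotonic objective.

The main work is in Section~\ref{sec:bi}. Although a single cycle may be
indispensable, we show that a long sequence of cycles \emph{with the same arc
set} contains one that can be deleted. The second to last cycle always works, so
the same deletion is harmless in all objectives at once.

\subsection{Related work}

Multiobjective label correcting on static graphs goes back to Corley and
Moon~\cite{CM}. On temporal graphs, Bazgan et al.~\cite{BKTV} give a label
setting algorithm for objectives that are isotonic and monotone. Brunelli et
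al.~\cite{BCV} and Brunelli and Viennot~\cite{BV} treat one isotonic cost together
with the arrival time. The closest work is~\cite{MTW}, from which we take the
model and the algorithm. Our contribution is the analysis.

Convergence of such iterations has also been studied over semirings, by
Mohri~\cite{Mohri} and, for commutative stable semirings,
in~\cite{AKNPSW,IMNP,Frisk}. These works assume that the geometric series of the
relevant semiring elements stabilize. Here, semiring elements correspond to sets
of nondominated images, and stabilization for such a set is itself a termination
statement for a graph with one node. Our termination theorem assumes only that no
single reachable cycle improves a single objective forever. The commutative case
of Proposition~\ref{prop:special} uses the cycle decomposition argument of Im et
al.~\cite[Section~3]{IMNP}.

Algebraically, a bi-isotonic objective is a totally ordered semigroup with a
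left-neutral element. Gabovich~\cite{Gab} surveys the structure theory of totally
ordered semigroups. We use no results of this theory, but rearrangement
inequalities such as (O3) below are standard there. Grouping cycles by their arc
sets is a familiar device from finite semigroup theory, as in Simon's theorem on
graphs (see~\cite{Eil}). Our examples use the Fibonacci word~\cite{Kar,Lot},
ordinal sums~\cite{Cli}, and the wreath product order on words~\cite{Sims}.

\section{Preliminaries}

We use the model of~\cite{MTW}. A \emph{temporal graph} $G=(V,R)$ has $n$ nodes
and $m$ arcs. An arc $r$ leads from $\alpha(r)$ to $\omega(r)$ and has a start
time $\tau(r)\in\mathbb{Q}_{\ge0}$ and a traversal time
$\lambda(r)\in\mathbb{Q}_{\ge0}$. Loops and parallel arcs are allowed. A
\emph{(temporal) path} is a walk whose consecutive arcs $r,r'$ satisfy
$\tau(r)+\lambda(r)\le\tau(r')$. It may repeat nodes and arcs, and its
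\emph{length} is its number of arcs. We write $PQ$ for concatenation and $\eps$
for the path without arcs at any node. A path is \emph{closed} if it ends where
it starts, and a \emph{cycle} is a closed path with at least one arc. A
\emph{zero-duration cycle} is a cycle whose arcs have traversal time zero and a
common start time. If a path uses an arc twice, the part from the first use to
just before the second is a zero-duration cycle.

\begin{definition}
An \emph{objective} $(M,\le,f,\oplus,\zero,\dir)$ consists of a totally ordered
set $(M,\le)$, arc values $f\colon R\to M$, an associative operator $\oplus$ on
$M$, an element $\zero$ with $\zero\oplus b=b$ for all $b\in M$, and a direction
$\dir\in\{\min,\max\}$. A path $P$ with arcs $r_1,\dots,r_k$ has the value
$f(P)=\zero\oplus f(r_1)\oplus\dots\oplus f(r_k)$.
\end{definition}

Reversing the order turns maximization into minimization. We therefore give all
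definitions and general proofs for $\dir=\min$.

\begin{definition}
An objective is \emph{monotone} if $a\le a\oplus b$ for all $a,b$. It is
\emph{isotonic} if $a\le a'$ implies $a\oplus b\le a'\oplus b$ for all $b$. It is
\emph{bi-isotonic} if $a\le a'$ implies both $a\oplus b\le a'\oplus b$ and
$b\oplus a\le b\oplus a'$ for all $b$.
\end{definition}

Fix a start node $s$ and $p$ objectives, indexed by $j$. The \emph{image} of a
path $P$ is $(f_1(P),\dots,f_p(P))$. An image \emph{weakly dominates} another if
it is at least as good in every objective, and \emph{dominates} it if, moreover,
the two differ. We use the same terms for paths. The image of an $s$-$v$-path is
\emph{nondominated} if no $s$-$v$-path dominates it, and the path is then
\emph{efficient}. Considering only paths of length at most $k$ gives the
\emph{$k$-nondominated} images.

\begin{definition}
A zero-duration cycle $C$ is \emph{improving} if there are an objective $j$ and a
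path $P$ from $s$ such that $PC$ is a path and, for each $h\ge0$, some $h'>h$
satisfies $f_j(PC^{h'})<f_j(PC^h)$.
\end{definition}

For $a,c\in M$, let $a\oplus c^h$ be the result of applying ${}\oplus c$ to $a$
exactly $h$ times.

\begin{definition}
A pair $(a,c)\in M\times M$ is \emph{improving} if
$a\oplus c^{h+1}<a\oplus c^h$ for all $h\ge0$. An isotonic objective has
\emph{threshold} $\kappa\in\mathbb{N}_{\ge0}$ if every pair with
$a\oplus c^{\kappa+1}<a\oplus c^\kappa$ is improving.
\end{definition}

For an isotonic objective, the sequence $(a\oplus c^h)_{h\ge0}$ is nonincreasing
or nondecreasing, and it stays constant once two consecutive terms agree. Hence
$C$ is improving exactly if $(f_j(P),f_j(C))$ is an improving pair for some $j$
and $P$ as above. Also, threshold $\kappa$ implies threshold $\kappa+1$.

Every isotonic monotone objective has threshold $0$. The following objectives are
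all bi-isotonic.
\begin{itemize}
\item Sums in a totally ordered abelian group have threshold $0$.
\item The operators $\min$ and $\max$, and multiplication on $\mathbb{Q}_{\ge0}$,
have threshold $1$ in either direction. So does the noncommutative operator
$a\oplus b=b$, which lets the last arc determine the value.
\item Net and peak consumption of a resource combine by the noncommutative rule
$(t,q)\oplus(t',q')=(t+t',\max\{q,t+q'\})$, where $q\ge\max\{0,t\}$. Minimizing
these pairs lexicographically has threshold $0$.
\item Maximizing the capped sum $a\oplus b=\min\{a+b,1\}$ on
$[0,1]\cap\mathbb{Q}$ has no threshold.
\end{itemize}

\subsection{Problem Definition and Structural Results}\label{sec:problem}

\begin{definition}[SSMTSPP~\cite{MTW}]
An instance consists of a temporal graph, a start node $s$, and $p\ge1$
objectives. The first objective is the \emph{earliest arrival time}
$(\mathbb{Q}_{\ge0},\le,\tau+\lambda,\max,0,\min)$. A solution is either a correct
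report that an improving cycle exists, or the set of nondominated images of
$s$-$v$-paths for every $v\in V$, with an efficient path for each image.
\end{definition}

Thus, the nondominated sets are a valid answer even when an improving cycle
exists. The earliest arrival time is commutative, bi-isotonic, and monotone.

The first example shows that isotonicity alone does not guarantee a finite answer.

\begin{example}\label{ex:fib}
\emph{There is an instance with two nodes, three arcs, and three isotonic
objectives of threshold $4$ that has no improving cycle but infinitely many
nondominated images.}

Let $\varphi=(\sqrt5-1)/2$. Let words over $\{\mathsf a,\mathsf b\}$ act on
$X=[0,1]$, letter by letter, through
\[
x\cdot\mathsf a=\min\{x+\varphi,1\},\qquad
x\cdot\mathsf b=\max\{x+\varphi-1,0\}.
\]
These maps preserve the order. We claim that $w^4$ acts as a constant for every
nonempty word $w$. Let $\sigma_0=0,\sigma_1,\dots$ be the partial sums of the
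steps $\varphi$ and $\varphi-1$ along $w^4$. Suppose that
$\max_i\sigma_i-\min_i\sigma_i<1$. Then $x=-\min_i\sigma_i$ satisfies
$x+\sigma_i\in[0,1)$ for all $i$. So $w^4$ codes a piece of an orbit of the
rotation by $\varphi$ modulo $1$, with $\mathsf a$ for $[0,1-\varphi)$ and
$\mathsf b$ for $[1-\varphi,1)$. Up to renaming the letters, every such coding is
a factor of the Fibonacci word~\cite[Chapter~2]{Lot}. This is impossible, since
that word contains no fourth power~\cite{Kar}.

Hence $|\sigma_{i'}-\sigma_i|\ge1$ for some $i<i'$. If
$\sigma_{i'}-\sigma_i\ge1$, the trajectory of $0$ reaches $1$ by step $i'$.
Otherwise it would never be clipped from above and would gain at least $1$ between
steps $i$ and $i'$. Once it reaches $1$, all trajectories coincide. The other sign
is symmetric, and the claim follows.

Let $M=X\cup\{\mathsf a,\mathsf b\}^*$. Order the numbers as usual and below all
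words, and order the words by length and then lexicographically. For $y\in M$,
$x\in X$, and words $w,w'$, set
\[
y\oplus x=x,\qquad x\oplus w=x\cdot w,\qquad w\oplus w'=ww'.
\]
This operator is associative and isotonic, and the empty word is left-neutral. The
sequence $y\oplus c^h$ is strictly increasing if $y$ and $c$ are words and $c$ is
nonempty. In all other cases, it is constant for $h\ge4$. So the threshold is $4$
in both directions.

Take an arc from $s$ to $v$ with value $0\in X$ and two loops at $v$ with values
$\mathsf a$ and $\mathsf b$. All times are zero. The second objective minimizes
the value, and the third maximizes it. All $s$-$v$-paths have values in $X$, so no
cycle is improving. Their images have the form $(0,x,x)$ and are all nondominated.
Finally, $x$ attains the fractional part of $i\varphi$ for every $i\ge0$.
\end{example}

The \emph{type} of an objective is the tuple $(M,\le,\oplus,\zero,\dir)$. It is
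\emph{computable} if $M$ is a decidable set of strings and $\le$ and $\oplus$ are
computable. The second example shows that an algorithm needs some information
about the repetition of a single cycle.

\begin{example}\label{ex:halt}
\emph{There is a computable, commutative, bi-isotonic type for which the existence
of an improving cycle is undecidable and the SSMTSPP has no algorithm, even with
one loop and $p=2$.}

Let $T_i\in\mathbb{N}_{\ge1}\cup\{\infty\}$ be the running time of the $i$th Turing
machine on empty input. Let $M$ consist of a least, neutral element $\zero$ and the
integer pairs $(i,h)$ with $1\le h\le T_i$, ordered lexicographically. Let
$(i,h)\oplus(i',h')$ be the larger pair if $i\ne i'$, and
$(i,\min\{h+h',T_i\})$ if $i=i'$. This ordinal sum of capped counters is
associative, commutative, and isotonic. It is computable by bounded simulation.
Take $\dir=\max$ and one loop at $s$ with zero times and value $(i,1)$. If
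$T_i=\infty$, the loop is improving and there is no nondominated image. Otherwise,
there is no improving cycle and exactly one nondominated image. Any valid answer
therefore reveals whether the machine halts.
\end{example}

\section{Bi-Isotonic Objectives}\label{sec:bi}

Throughout this section, we fix one bi-isotonic objective in which no cycle is
improving. We also fix an $s$-$v$-path $P$ and the arc set $S$ of a zero-duration
cycle that can be appended to $P$. The arcs of $S$ form a strongly connected
subgraph in which every walk is a temporal path. Unless stated otherwise, all
nodes and all paths other than $P$ lie in this subgraph. A \emph{full cycle} is a
cycle that starts at $v$ and uses every arc of $S$.

Since $\zero$ is only left-neutral, we work with $g(Q)=f(Q)\oplus\zero$. For
arbitrary paths of $G$, associativity gives $g(QQ')=g(Q)\oplus g(Q')$, and
\begin{equation}\label{eq:fg}
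f(QQ')=g(Q)\oplus f(Q')\quad\text{if $Q'$ has at least one arc.}
\end{equation}
For a node $u$, let $X_u=\{g(PQ): Q\text{ is a $v$-$u$-path}\}$. A $u$-$u'$-path
$Q$ maps $X_u$ to $X_{u'}$ by $x\mapsto xQ:=x\oplus g(Q)$. This map preserves the
order, and $\eps$ acts as the identity. For two $u$-$u'$-paths, write
$Q\preceq Q'$ if $xQ\le xQ'$ for all $x\in X_u$. Write $Q\approx Q'$ if the two
maps agree, and $Q\prec Q'$ if $Q\preceq Q'$ and they differ. A closed path $C$ is
\emph{idempotent} if $C^2\approx C$. We use three properties.

\begin{description}
\item[(O1)] Any two paths with the same end points are comparable under $\preceq$,
and $\preceq$ is preserved by concatenation on either side. In particular,
$xQ<xQ'$ for a single $x$ implies $Q\prec Q'$.
\item[(O2)] If $C\preceq\eps$ is closed at $u$ and $x\in X_u$, then the
nonincreasing sequence $(xC^h)_{h\ge0}$ is eventually constant. With threshold
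$\kappa$, it is constant for $h\ge\kappa$.
\item[(O3)] If $B$ and $D$ are closed at the same node, every concatenation of $i$
copies of $B$ and $i'$ copies of $D$ lies between $B^iD^{i'}$ and $D^{i'}B^i$ with
respect to $\preceq$.
\end{description}

Property (O1) follows from bi-isotonicity, since $g(Q)$ and $g(Q')$ are comparable.
We use it without further mention. For (O2), let $x=g(PQ)$. If $xC^h=g(PQC^h)$ were
not eventually constant, it would decrease strictly forever. By isotonicity, so
would $f(PQC^h)$, and $C$ would be improving. Thus the pair $(x,g(C))$ is not
improving, which also gives the statement about $\kappa$. For (O3), we have
$BD\preceq DB$ or $DB\preceq BD$, and we sort the factors by adjacent swaps.

We first show that two values can be turned into each other only in a very
restricted way.

\begin{lemma}\label{lem:two}
Let $y_1,y_2\in X_u$ be distinct, and let $B,D$ be closed paths at $u$ with
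$y_1B=y_2$ and $y_2D=y_1$. Then $DB\approx B$ and $BD\approx D$. In particular,
$y_2B=y_2$ and $y_1D=y_1$.
\end{lemma}

\begin{proof}
By symmetry, let $y_1<y_2$, so $D\prec\eps\prec B$. The last strict step of the
sequence $y_2D^h$, which exists by (O2), gives values $x>z$ with $xD=z=zD$.

Suppose that $zB=z$. Then $xDB^2=z<x$, so $DB^2\prec\eps$. Hence
$y_2\le y_2B=y_2DB^2\le y_2$. It follows that
\[
y_1DB^2\le y_1,\qquad y_1B^2D=y_1,\qquad y_1BDB=y_2,
\]
which contradicts (O3). Thus $zB>z$. Since $zD^hB=zB$, we get $\eps\prec D^hB$ for
all $h\ge0$.

Next, $y_2DBD=y_1<y_2\le y_2D^2B$. By (O3), $y_2BD^2\le y_1$, so $BD^2\prec\eps$.
Each of the following chains has equal ends, so all its members are equivalent.
The second chain uses the first, and the third uses the second:
\begin{align*}
D^2&\preceq(D^3B)D^2=D^3(BD^2)\preceq D^3\preceq D^2,\\
D^2&\preceq BD^2\approx(BD^2)D^2\preceq D^2,\\
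B&\preceq B(D^2B)=(BD^2)B\approx D^2B\preceq DB\preceq B.
\end{align*}
Thus $B\approx D^2B\approx DB$. In particular, $y_2B=y_2DB=y_2$. Then
$y_2BD=y_1<y_2$, so $BD\prec\eps$. Finally,
$D\preceq BD\approx D^2(BD)\preceq D^2\preceq D$. Hence $BD\approx D$ and
$y_1D=y_1BD=y_1$.
\end{proof}

Call $y\in X_v$ \emph{settled} if $yC=y$ for some full cycle $C$. For a settled
value $y$, let $Y_u=\{yQ:Q\text{ is a $v$-$u$-path}\}$. Call $y$ a \emph{sink} if
every $Y_u$ is a singleton. A sink is fixed by every closed path at $v$.

\begin{lemma}\label{lem:settled}
Let $y$ be settled.
\begin{enumerate}
\item[(a)] Every full cycle acts as a constant on $Y_v$.
\item[(b)] If $y$ is not a sink, then every full cycle is idempotent.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Every $z\in Y_u$ is mapped back to $y$ by some $u$-$v$-path.}
This holds for $y\in Y_v$. By induction, it suffices to show that if it holds for
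$z\in Y_u$, then it holds for $zr$, for each arc $r\in S$ leaving $u$. Write a full
cycle fixing $y$ as $QQ'$, where $Q'$ starts with $r$. Put $z'=yQ$ and $W=Q'Q$.
Then $z'Q'=y$ and $z'W=z'$. If $z=z'$, we are done.

Otherwise, passing through $y$ gives closed paths $B,D$ with $z'B=z$ and $zD=z'$.
By Lemma~\ref{lem:two}, $zB=z$ and $z'D=z'$. If $z'<z$, then $z'W<z'B$, so
$W\prec B$ and
\[
z'=z'W\le zW\le zB=z.
\]
If $z'>z$, the reverse inequalities hold. In both cases, $zW$ lies between $z$ and
$z'$, and $D$ maps both of these to $z'$. Hence $zWDQ'=y$. As $W$ starts with $r$,
this completes the step. Consequently, any two elements of $Y_u$ are mapped to each
other by closed paths.

\emph{Step 2: $|Y_u|\le2$ for all $u$.}
Suppose that $y_1<y_2<y_3$ lie in $Y_u$. Choose closed paths with $y_1B=y_2$,
$y_2B'=y_3$, and $y_3D'=y_2$. Lemma~\ref{lem:two} gives $y_2B=y_2$, $y_2D'=y_2$,
and $B'D'\approx D'$. From $y_2B<y_2B'$ we get $B\prec B'$, and so
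\[
y_1D'=y_1B'D'\ge y_1BD'=y_2>y_1.
\]
Thus $\eps\prec D'$, which contradicts $y_3D'<y_3$.

\emph{Step 3: Proof of (a).}
We may assume that $Y_v$ has two elements $y_1,y_2$. By Step~1 and
Lemma~\ref{lem:two}, some closed path $D$ satisfies $y_1D=y_2D$. So some arc $r$ of
$D$ maps two distinct elements of $Y_{\alpha(r)}$ to the same value. By Step~2, $r$
is constant on $Y_{\alpha(r)}$. Every full cycle uses $r$ and is therefore constant
on $Y_v$.

\emph{Step 4: Proof of (b).}
Let $C$ be any full cycle, and let $z\in Y_v$ be its constant value on $Y_v$. Then
$zC=z$. Let $Z_u$ be the set of values $zQ$, where $Q$ is a prefix of $C$ ending at
$u$. Suppose that every $Z_u$ is a singleton. Since $C$ is full, each $r\in S$ then
maps $Z_{\alpha(r)}$ to $Z_{\omega(r)}$. By Step~1, all elements of $Y_u$ can be
reached from $z$, so $Y_u=Z_u$. Then $y$ is a sink, contrary to the assumption.

Hence $C=QWQ'$ with $W$ closed and $zQ\ne zQW$. The closed path $D=Q'Q$ maps $zQW$
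back to $zQ$. Lemma~\ref{lem:two} gives $WD\approx D$ and $DW\approx W$, so
\[
C^2=QWDWQ'\approx QDWQ'\approx QWQ'=C.\qedhere
\]
\end{proof}

The next proposition shows that all full cycles behave alike.

\begin{proposition}\label{prop:three}
At least one of the following holds.
\begin{enumerate}
\item[(i)] Every full cycle $C$ satisfies $\eps\preceq C$.
\item[(ii)] Every full cycle is idempotent.
\item[(iii)] Every full cycle $C$ satisfies $C\prec\eps$, and every settled value
is a sink.
\end{enumerate}
\end{proposition}

\begin{proof}
If some settled value is not a sink, then (ii) holds by
Lemma~\ref{lem:settled}(b). So assume that all settled values are sinks and that
(i) and (iii) fail. Then there are full cycles with $C\prec\eps\preceq C'$, and
every full cycle belongs to such a pair. It suffices to show that both members of
any such pair are idempotent.

By (O2), there are $x>y$ in $X_v$ with $xC=y=yC$. The value $y$ is settled and
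hence a sink. Write $Y_u=\{y_u\}$. Following $x$ and $y$ along $C$ until they
merge, we find an arc $r$ leaving a node $u$ and a value $x'\in X_u$ with $x'>y_u$
and $x'r=y_ur$. Write $C'=QQ'$, where $Q'$ starts with $r$. Then
$x'Q'Q=y_uQ'Q=y_u<x'$, so $Q'Q\prec\eps$. Therefore
\[
C'\preceq(C')^2=Q(Q'Q)Q'\preceq C',
\]
and $C'$ is idempotent.

It follows that $z=xC'\ge x$ is settled and hence a sink. Since $xC\ne x$, we have
$z>x$. Now $xC'C^2=z>x$ and $xCC'=y<x$. Thus $CC'\prec\eps\prec C'C^2$, and
\[
C\preceq C(C'C^2)=(CC')C^2\preceq C^2\preceq C.\qedhere
\]
\end{proof}

In case (iii), each full cycle stops helping after finitely many traversals. There
are infinitely many full cycles, and we need one bound for all of them.

\begin{lemma}\label{lem:uniform}
Suppose that (iii) holds, and let $x=g(P)$. There are a sink $y\le x$ and an
integer $N$ such that $xC^N=y$ for every full cycle $C$. With threshold $\kappa$,
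one can take $N=\kappa$.
\end{lemma}

\begin{proof}
For a full cycle $C$, the sequence $xC^h$ reaches a settled value $y_C\le x$ by
(O2), and $y_C$ is a sink. For full cycles $C,C'$ and large $h$, we have
$y_{C'}=y_{C'}C^h\le xC^h=y_C$. By symmetry, all $y_C$ equal one value $y$. Let
$h(C)$ be the least $h$ with $xC^h=y$. With threshold $\kappa$, (O2) gives
$h(C)\le\kappa$.

In general, we claim that if $C=QWQ'$, where $W$ is closed and $C_0=QQ'$ is still
full, then
\begin{equation}\label{eq:strip}
h(C)\le h(C_0)+1.
\end{equation}
Put $h=h(C_0)$, $D=Q'Q$, and $C_1=QW^{h+1}Q'$. We have $C^{h+1}=Q(WD)^hWQ'$. By
(O3),
\[
C^{h+1}\preceq QD^hW^{h+1}Q'=C_0^hC_1
\qquad\text{or}\qquad
C^{h+1}\preceq QW^{h+1}D^hQ'=C_1C_0^h.
\]
The cycle $C_1$ is full, so $C_1\prec\eps$. In both cases,
$C^{h+1}\preceq C_0^h$. Hence $y\le xC^{h+1}\le xC_0^h=y$, which
proves~\eqref{eq:strip}.

Given a full cycle, mark one occurrence of each arc of $S$. The unmarked arcs form
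at most $m+1$ subpaths. Scan each subpath from the front, and delete the closed
part between the first and the last visit of the current node. After at most $n$
deletions, the subpath repeats no node. Thus at most $(m+1)n$ deletions, each of
which keeps the cycle full, yield a full cycle of length less than $(m+1)n$. There
are finitely many such cycles. If $N_0$ is the largest value of $h(\cdot)$ among
them, then $N=N_0+(m+1)n$ suffices by~\eqref{eq:strip}.
\end{proof}

We can now prove the deletion property announced in the introduction.

\begin{proposition}\label{prop:delete}
There is an integer $N$, depending only on the graph, the objective, $P$, and $S$,
with the following property. Let $k\ge N$, let $C_1,\dots,C_{k+2}$ be full cycles,
and let $Q$ be any path of $G$ that has at least one arc and can follow them. Then
\[
f(PC_1\cdots C_k\,C_{k+2}\,Q)\le f(PC_1\cdots C_k\,C_{k+1}\,C_{k+2}\,Q).
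\]
With threshold $\kappa$, one can take $N=\kappa$.
\end{proposition}

\begin{proof}
Let $x=g(P)$ and $x_k=xC_1\cdots C_k$. By~\eqref{eq:fg} and isotonicity, it
suffices to show that $x_kC_{k+2}\le x_kC_{k+1}C_{k+2}$. We use
Proposition~\ref{prop:three}.

In case (i), the inequality holds for all $k\ge0$ because $\eps\preceq C_{k+1}$.
With threshold $0$, (O2) excludes $C\prec\eps$, so this case applies. We may thus
assume $k\ge1$ in the other cases.

In case (ii), the value $y=xC_1$ is settled. Both $x_k$ and $x_kC_{k+1}$ lie in
$Y_v$, so equality holds by Lemma~\ref{lem:settled}(a).

In case (iii), take $y$ and $N$ from Lemma~\ref{lem:uniform}. Let $C$ be a largest
cycle among $C_1,\dots,C_k$ with respect to $\preceq$. For $k\ge N$,
\[
y=yC_1\cdots C_k\le x_k\le xC^k=y.
\]
So $x_k$ is a sink, and equality holds again.
\end{proof}

The conclusion of Proposition~\ref{prop:delete} also holds, with $N=0$, for every
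objective that is isotonic and monotone. Indeed, appending $C_{k+1}$ cannot improve
the value, and isotonicity carries this inequality to the end of the path.

\section{The SSMTSPP with Unrestricted Path Lengths}

We use the isotonic label correcting algorithm of~\cite{MTW} without its length
bound. A label consists of an image and a pointer from which its path can be
recovered.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1} (label correcting for isotonic objectives~\cite{MTW})

\smallskip
Let $L(s,0)$ contain the label of $\eps$, and let $L(v,0)=\emptyset$ for $v\ne s$.
For $k=0,1,2,\dots$, do the following.
\begin{enumerate}
\item For each arc $r$, extend by $r$ every label in $L(\alpha(r),k)$ whose arrival
time is at most $\tau(r)$.
\item For each node $v$, let $L(v,k+1)$ consist of the nondominated labels among
$L(v,k)$ and the new labels at $v$. Keep one label per image, preferring old
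labels.
\item If $L(v,k+1)=L(v,k)$ for all $v$, stop and return these sets.
\end{enumerate}
\end{minipage}}
\end{center}

We say that the algorithm stops \emph{within $K$ iterations} if it stops with
$k\le K$. We rely on two facts that hold for all isotonic
objectives~\cite[Propositions~16 and~17, Corollary~19]{MTW}. First, the images in
$L(v,k)$ are exactly the $k$-nondominated images of $s$-$v$-paths. Second, if the
algorithm stops, the returned images are exactly the nondominated ones.

Call an $s$-$v$-path \emph{essential} if no shorter $s$-$v$-path weakly dominates
it.

\begin{lemma}\label{lem:essential}
Let all objectives be isotonic. Then every prefix of an essential path is
essential. If no essential path has length $K+1$, Algorithm~1 stops within $K$
iterations.
\end{lemma}

\begin{proof}
Let $PQ$ be a path from $s$, and suppose that a shorter path $P'$ with the same end
points weakly dominates $P$. Then $P'$ arrives no later than $P$, so $P'Q$ is a
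path. By isotonicity, it weakly dominates $PQ$. This proves the first claim. Under
the hypothesis of the second, every path of length $K+1$ from $s$ is weakly
dominated by one of length at most $K$ with the same end points. So the
$K$-nondominated and the $(K+1)$-nondominated images coincide at every node.
\end{proof}

\subsection{Termination}

The following is our main theorem. It does not assume a threshold.

\begin{theorem}\label{thm:main}
Suppose that each objective is bi-isotonic, or isotonic and monotone. If there is
no improving cycle, then Algorithm~1 stops after finitely many iterations. For each
node $v$, it returns exactly the nondominated images of $s$-$v$-paths, with an
efficient path for each of them.
\end{theorem}

\begin{proof}
Only termination has to be shown. Suppose that the algorithm does not stop. By
Lemma~\ref{lem:essential}, the essential paths form an infinite, finitely branching
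tree under the prefix relation. K\H{o}nig's lemma gives an infinite temporal path
from $s$ all of whose finite prefixes are essential.

Let $S$ be the set of arcs that this path uses infinitely often. These arcs have
traversal time zero and a common start time. From some point on, the path uses only
arcs of $S$. We can therefore write it as $PC_1C_2\cdots$, where the $C_i$ are
cycles at a common node $v$, each with arc set $S$.

For each objective $j$, let $N_j$ be the integer given by
Proposition~\ref{prop:delete} or by the remark following it. Let $k=\max_jN_j$ and
$Q=C_{k+3}$. Then deleting $C_{k+1}$ from $PC_1\cdots C_{k+3}$ worsens no
objective. So this prefix is not essential, a contradiction.
\end{proof}

It follows that the obstacle in Example~\ref{ex:halt} is the only one for
bi-isotonic objectives.

\begin{corollary}\label{cor:decidable}
Let $\mathcal F$ be a finite family of computable bi-isotonic types. There is an
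algorithm for the SSMTSPP with objectives $2,\dots,p$ of types in $\mathcal F$ if
and only if, for each type in $\mathcal F$, it is decidable whether a given pair
$(a,c)$ is improving.
\end{corollary}

\begin{proof}
Suppose that improving pairs are decidable. Run Algorithm~1. After iteration $k$,
test the pairs $(f_j(P),f_j(C))$ for all $j\ge2$ and all paths $PC$ from $s$ of
length at most $k$ in which $C$ is a zero-duration cycle. Report an improving cycle
if a test succeeds. If an improving cycle exists, it is eventually found unless the
algorithm stops earlier. If none exists, the algorithm stops by
Theorem~\ref{thm:main}. In each case, the answer is valid.

Conversely, given $(a,c)$, take $p=2$, an arc from $s$ to $v$ with value $a$, and a
loop at $v$ with value $c$. All times are zero. If the pair is improving, there is
no nondominated image at $v$. Otherwise, the sequence $a\oplus c^h$ is
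nondecreasing or eventually constant. Then there is no improving cycle, and $v$ has
a nondominated image. Any valid answer distinguishes the two cases.
\end{proof}

\subsection{A Predefined Number of Iterations}

To obtain an explicit bound, we replace K\H{o}nig's lemma by a counting argument.

\begin{lemma}\label{lem:blocks}
Let $N\ge1$ and $d\ge0$. Every path of length $(N+1)^d$ with at most $d$ distinct
arcs has a subpath $C_1\cdots C_N$, where the $C_i$ are cycles at a common node
with the same arc set.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, there is no such path. For $d=1$, the path
repeats one loop. For $d\ge2$, split the path alternately into $N+1$ short pieces
of length $(N+1)^{d-2}$ and $N$ long pieces of length $(N+1)^{d-1}$, beginning and
ending with a short piece. These lengths add up to $(N+1)^d$.

If a short piece has at most $d-2$ distinct arcs, or a long piece has at most
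$d-1$, the induction hypothesis applies. Otherwise, each long piece uses all $d$
arcs, and each short piece misses at most one. The path contains two distinct
consecutive arcs. Let $v$ be the node between them. Each short piece uses one of
these two arcs and hence visits $v$. Cutting at one visit of $v$ in each short
piece gives $N$ consecutive cycles, each of which contains a long piece.
\end{proof}

Let $m_+$ be the number of arcs with positive traversal time. Let $\Theta$ be the
set of start times of the other arcs. For $\theta\in\Theta$, let $R_\theta$ be the
set of arcs with traversal time zero and start time $\theta$, and let
$m_\theta=|R_\theta|$. A path uses each arc with positive traversal time at most
once, and its arcs from $R_\theta$ form a contiguous subpath. Define
\[
K_\kappa=m_++\sum_{\theta\in\Theta}(\kappa+3)^{m_\theta}\;\le\;(\kappa+3)^m .
\]

\begin{theorem}\label{thm:bound}
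Suppose that each objective is bi-isotonic with threshold $\kappa$, or isotonic and
monotone. If there is no improving cycle, then Algorithm~1 stops within $K_\kappa$
iterations. Hence the SSMTSPP is solved by running Algorithm~1 and reporting an
improving cycle if it does not stop within $K_\kappa$ iterations.
\end{theorem}

\begin{proof}
Consider a path of length $K_\kappa+1$ from $s$. For some $\theta$, it contains
more than $(\kappa+3)^{m_\theta}$ consecutive arcs from $R_\theta$. Apply
Lemma~\ref{lem:blocks} with $N=\kappa+2$ to the first $(\kappa+3)^{m_\theta}$ of
them. The path then has the form $PC_1\cdots C_{\kappa+2}Q$. Here, the $C_i$ are
zero-duration cycles at a common node with the same arc set, and $Q$ has at least
one arc. By Proposition~\ref{prop:delete} and the remark following it, deleting
$C_{\kappa+1}$ worsens no objective. So the path is not essential, and
Lemma~\ref{lem:essential} applies.
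\end{proof}

In two special cases, known arguments give smaller bounds. The first is the cycle
deletion used for additive objectives in~\cite[Section~5.2]{MTW}. The second is the
decomposition used in~\cite[Section~3]{IMNP}.

\begin{proposition}\label{prop:special}
Suppose that all objectives are isotonic with threshold $\kappa$ and that there is
no improving cycle. If $\kappa=0$, Algorithm~1 stops within $m$ iterations. If all
objectives are commutative, it stops within $(\kappa+2)nm$ iterations.
\end{proposition}

\begin{proof}
Let $PC^{\kappa+1}Q$ be a path from $s$, where $C$ is a zero-duration cycle. Since
$C$ is not improving, $f_j(PC^\kappa)\le f_j(PC^{\kappa+1})$ for all $j$. By
isotonicity, the path is not essential. For $\kappa=0$, every path of length $m+1$
has this form, because it repeats an arc.

Now let all objectives be commutative. A path of length $(\kappa+2)nm+1$ from $s$
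has, for some $\theta$, a subpath $W$ with more than $(\kappa+2)nm_\theta$ arcs,
all in $R_\theta$. By flow decomposition, the arc multiset of $W$ is the sum of a
path with fewer than $n$ arcs and positive integer multiples of at most $m_\theta$
simple cycles. One of these cycles, say $C$, has multiplicity at least $\kappa+2$.
Remove $\kappa+1$ copies of $C$. This preserves the arc set and the difference
between indegree and outdegree at each node. By Euler's theorem, the remaining arcs
form a walk with the same end points as $W$. Reinsert $C^{\kappa+1}$ at a node of
$C$. The resulting path has the form above, and by commutativity it has the same
image and length as the original one. So the original path is not essential. In
both cases, Lemma~\ref{lem:essential} finishes the proof.
\end{proof}

\subsection{A Lower Bound}

Without commutativity, the base $\kappa+3$ in Theorem~\ref{thm:bound} cannot be
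lowered below $\kappa$.

\begin{proposition}\label{prop:lower}
For all $\kappa\ge2$ and $m\ge1$, there is an instance with one node, $m$ loops,
three bi-isotonic objectives of threshold $\kappa$, and no improving cycle, in
which some nondominated image is attained only by a path of length $\kappa^m-1$. In
particular, Algorithm~1 needs at least $\kappa^m-1$ iterations.
\end{proposition}

\begin{proof}
Let $r_1,\dots,r_m$ be loops at $s$ with all times zero. Paths are then words over
$\Sigma_m$, where $\Sigma_i=\{r_1,\dots,r_i\}$. We construct a totally ordered
quotient of $\Sigma_m^*$.

\emph{The order.}
Write $w\in\Sigma_i^*$ as $w_0r_iw_1\cdots r_iw_k$ with \emph{pieces}
$w_0,\dots,w_k\in\Sigma_{i-1}^*$. Its \emph{code} is the integer sequence
\[
c_i(w)=\bigl(k,\,c_{i-1}(w_0),\dots,c_{i-1}(w_k)\bigr),
\]
where $c_0$ of the empty word is the empty sequence. By induction, the code of a
word is never a prefix of the code of another word. Order the words
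lexicographically by their codes. That is, compare the numbers of letters $r_i$,
and then the pieces from left to right. Multiplying by $r_i$ on either side
increases $k$ by one and adds an empty piece. Multiplying by another letter only
multiplies the first or the last piece by that letter. By induction, the order is
preserved by multiplication on both sides.

\emph{The quotient.}
Call a word \emph{saturated} if its code has an entry that is at least $\kappa$. By
the same induction, a saturated word stays saturated under multiplication. The
\emph{cut code} of a saturated word is obtained by replacing the first such entry
by $\kappa$ and discarding all later entries. For other words, the cut code is the
code. Call two words \emph{equivalent} if their cut codes agree. Cutting weakly
preserves the lexicographic order, so the equivalence classes are intervals.

No cut code is a proper prefix of another. Hence two words of $\Sigma_i^*$ are
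equivalent exactly if one of the following holds.
\begin{itemize}
\item Both contain at least $\kappa$ letters $r_i$.
\item Both contain the same number $k<\kappa$ of letters $r_i$, and corresponding
pieces are equivalent up to and including the first saturated piece, or throughout
if there is none.
\end{itemize}
Multiplying both words by $r_i$ preserves this description. So does multiplying by
another letter, by induction and because saturated pieces stay saturated.
Equivalence is therefore a congruence. The classes of $\Sigma_m^*$ thus form a
totally ordered monoid $M$ whose multiplication preserves the order on both sides.

\emph{The instance.}
Let $w$ be a nonempty word whose letter of largest index is $r_i$. Both $w^\kappa$
and $w^{\kappa+1}$ have the cut code $(0,\dots,0,\kappa)$ with $m-i$ zeros. So
$c^\kappa=c^{\kappa+1}$ for all $c\in M$. Let the value of a path be its class. The
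second objective minimizes this value, and the third maximizes it. Both have
threshold $\kappa$, and no cycle is improving. All images have the form $(0,c,c)$
and are nondominated.

Finally, let $z_0$ be the empty word and $z_i=(z_{i-1}r_i)^{\kappa-1}z_{i-1}$. The
word $z_m$ has length $\kappa^m-1$, and all entries of its code equal $\kappa-1$.
It is not saturated, so it is the only word in its class.
\end{proof}

\section{Conclusion}

For bi-isotonic objectives, improving cycles are the only possible cause of
nontermination of label correcting. A threshold turns this into an iteration bound
that does not depend on the number of objectives, and whose base is optimal up to
an additive constant. For objectives that are merely isotonic, termination can fail
without any improving cycle. All results also apply to static graphs, by setting
all times to zero.

The exact base of the worst-case number of iterations, which lies between $\kappa$
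and $\kappa+3$, remains open. It would also be useful to know which noncommutative
objectives with positive threshold admit a polynomial number of iterations.

\end{document}
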